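\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\renewcommand{\Pr}{\mathrm{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Adaptive Confidence Sets in $L^2$ for Arbitrary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An honest confidence set in $L^2$ cannot be smaller than the rate of estimation, or than the rate at which a simple hypothesis can be tested. It is shown that in Gaussian white noise these are the only obstructions, for every bounded model and every prescribed dependence of the diameter on the true function. There are two provisos: coverage is required to be stable under $L^2$-misspecification of the model, and a factor $n^\varepsilon$ in the sample size is ignored, with $\varepsilon>0$ arbitrary. An example shows that the first proviso cannot be dropped. No convexity, symmetry or smoothness is assumed. The proof turns any test of a simple hypothesis into a data-driven subspace on which the usual quadratic risk estimate is valid. It also gives a general test for composite null hypotheses.
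\end{abstract}

\section{Introduction}

Whether the error of an adaptive estimator can be read off from the data has so far been decided one model at a time. For Sobolev balls and $L^2$-loss, a confidence set that is honest for smoothness $r$ can adapt to smoothness $s$ precisely when $s\le 2r$; see \cite{JL03,B04,CL06,RV06}, and Bull and Nickl \cite{BN13}, who also determine what must be removed from the model when $s>2r$. The threshold is the point at which the estimation rate $n^{-s/(2s+1)}$ falls below the testing rate $n^{-r/(2r+1/2)}$. The same comparison of two rates governs sparse regression \cite{NG13}, low rank matrices \cite{CN15} and regression with rough designs \cite{AL26}. That both rates are lower bounds is a general fact \cite{RV06}. The matching constructions, however, use the particular structure of each model.

In this article we prove a converse that uses no such structure. We observe $f\in L^2=L^2([0,1])$ in Gaussian white noise of level $n^{-1/2}$. The model $\Theta$ is any nonempty subset of the unit ball of $L^2$, and the target of adaptation is any function $\rho:\Theta\to(0,\infty)$ that is bounded away from zero. Both may depend on $n$. Write $\|f-G\|_2=\inf_{g\in G}\|f-g\|_2$ and fix $K\ge2$. We call a confidence set $C_n$ \emph{$K$-honest} at level $\alpha$ if
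\begin{equation}\label{hon}
\Pr_f\{\|f-C_n\|_2\le K\|f-\Theta\|_2\}\ge1-\alpha\qquad\text{for every }f\in L^2.
\end{equation}
For $f\in\Theta$ this is ordinary honesty. Outside the model it asks, in the manner of an oracle inequality, that $C_n$ miss $f$ by at most a multiple of the misspecification. For $g\in\Theta$ define the set of alternatives
\begin{equation}\label{alt}
A(g)=\{f\in L^2:\|f-g\|_2>\rho(g)+K\|f-\Theta\|_2\}.
\end{equation}

\begin{theorem}\label{main}
Let $0<\varepsilon,\delta,\alpha,\alpha'<1$. There is a constant $C=C(\varepsilon,\delta,\alpha)$ such that the following holds for all $\Theta,\rho,K$ as above and all $n\ge1$.\newline
A) Let $N\ge Cn^{1+\varepsilon}$ and suppose that\newline
i) at sample size $N$ some estimator satisfies $\Pr_f\{\|\tilde f-f\|_2>\rho(f)\}\le\alpha'$ for all $f\in\Theta$;\newline
ii) at sample size $n$, for every $g\in\Theta$, some test of $H_0:f=g$ against $H_1:f\in A(g)$ has sum of errors at most $1-\delta$.\newline
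Then at sample size $2N$ there is a confidence ball $C_{2N}$, $K$-honest at level $\alpha$, such that
$$\Pr_f\{\diam C_{2N}>40K\rho(f)\}\le\alpha+\alpha'\qquad\text{for all }f\in\Theta.$$
B) Conversely, let $2\alpha+\alpha'<1$. Suppose that $C_n$ is $K$-honest at level $\alpha$ and that $\Pr_f\{\diam C_n>\rho(f)\}\le\alpha'$ for all $f\in\Theta$. Then i) and ii) hold at sample size $n$, with $\alpha+\alpha'$ in place of $\alpha'$ and with $\delta=1-2\alpha-\alpha'$.
\end{theorem}

Part B is the standard argument, and the content of the theorem is Part A. The factor $n^\varepsilon$ is lost only in the testing condition. When the testing rate is polynomially faster than the estimation rate, as it is for Sobolev balls with $s<2r$, the ball therefore adapts at the exact rate. With ordinary honesty, and alternatives taken from $\Theta$ only, Part A is false; see Proposition \ref{counter}.

The difficulty is that a confidence ball is centred at an estimate. One has to accept a whole ball of functions around the centre, and ii) says nothing about such null hypotheses. A test may reject because of a tiny but conspicuous part of the signal, and then it carries no information about the norm. Null hypotheses of this `tolerant' kind are studied in \cite{KMWB25}, and for sparse vectors the norm is known to be estimable at the detection rate \cite{CCT17}. Recent work on general sets of alternatives, such as \cite{APV26}, concerns a simple null hypothesis.

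The balls of \cite{RV06,BN13} rest on an unbiased estimate of the squared loss on a subspace that is fixed in advance. We show that this statistic suffices for every model once the subspace is chosen from the data. By Theorem \ref{sieve} below, a test of $0$ against an \emph{arbitrary} bounded set $A$ yields a random subspace with two properties: the norm of the signal inside it can be estimated, and the part of the signal outside it does not lie in $A$. This also extends the composite test of \cite[Proposition 2]{BN13} to arbitrary bounded hypotheses, up to the factor $n^\varepsilon$ and an enlargement of the alternative; see Theorem \ref{comp}.

Section \ref{set} fixes the setting, Section \ref{res} states the remaining results, and Section \ref{prf} contains the proofs.

\section{The Setting}\label{set}

\subsection{The Observation Model}

An observation \emph{at sample size $n$} is $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$, $t\in[0,1]$, where $W$ is a Brownian motion. We write $Y=f+n^{-1/2}Z$, and $\Pr_f,E_f$ for its law and expectation. Only the Hilbert space structure of $L^2$ will be used. The orthogonal projection onto a subspace $V$ is denoted by $P_V$, and $G^\eta=\{f:\|f-G\|_2\le\eta\}$.

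Procedures may be randomised. By adding independent Gaussian noise one can split an observation at sample size $N$ into $k$ independent observations, each at any sample size up to $N/k$; we call these subsamples. Confidence sets are closed and nonempty. We assume that the events used to describe them are measurable, and that they admit a measurable selection.

\subsection{Testable Hypotheses}

\begin{definition}
Let $0<\delta<1$. We say that $g$ is $\delta$-testable against $A\subset L^2$ at sample size $n$ if there is a test $\Psi$ at that sample size with $E_g\Psi+\sup_{f\in A}E_f(1-\Psi)\le1-\delta$. The condition is void if $A$ is empty.
\end{definition}

Any fixed $\delta>0$ will do in what follows, so the tests need only be uniformly better than guessing.

\section{Adaptive Confidence Sets for General Models}\label{res}

\subsection{A Data-Driven Sieve}

All our constructions derive from the following result.

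\begin{theorem}\label{sieve}
Let $0<\varepsilon,\delta,\alpha<1$ and $B\ge1$. There is a constant $C=C(\varepsilon,\delta,\alpha,B)$ with the following property. Let $A$ be any subset of $\{h:\|h\|_2\le B\}$ such that $0$ is $\delta$-testable against $A$ at sample size $n\ge1$. Then at any sample size $N\ge Cn^{1+\varepsilon}$ there are a random finite-dimensional subspace $\hat V$ and a statistic $\hat\lambda\ge0$ such that, whenever $\|h\|_2\le B$,
$$\Pr_h\Big\{h-P_{\hat V}h\notin A\ \text{ and }\ \|P_{\hat V}h\|_2\le\hat\lambda\le(1+\varepsilon)\|P_{\hat V}h\|_2\Big\}\ge1-\alpha.$$
\end{theorem}

Here $\hat\lambda^2$ is a constant multiple of the positive part of the usual unbiased estimate of $\|P_{\hat V}h\|_2^2$, computed from a fresh subsample.

\subsection{Estimating the Loss of an Estimator}

The centre of the ball in Theorem \ref{main} can be chosen freely, and the radius follows its realised loss.

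\begin{theorem}\label{loss}
Assume condition ii) of Theorem \ref{main}, and let $N\ge Cn^{1+\varepsilon}$. Let $\tilde f$ be any estimator. From $\tilde f$ and an independent observation at sample size $N$ one can compute $\hat\rho$ such that, for every $f\in L^2$, with probability at least $1-\alpha$,
$$\|\tilde f-f\|_2-K\|f-\Theta\|_2\ \le\ \hat\rho\ \le\ 10K\Big(\|\tilde f-f\|_2+\inf_{g\in\Theta}\{\|f-g\|_2+\rho(g)\}\Big).$$
\end{theorem}

For polynomial rates the factor $n^\varepsilon$ disappears. Fix $K\ge2$ and subsets $\Sigma\subset\Theta$ of the unit ball. Let $\beta_E,\beta_T,\beta_C$ be the suprema of the $\beta>0$ for which the following tasks, respectively, can be solved with error probabilities tending uniformly to zero (with $\sup\emptyset=0$):
\begin{itemize}
\item estimating $f\in\Sigma$ to within $n^{-\beta}$;
\item testing each $g\in\Sigma$ against $\{f:\|f-g\|_2>n^{-\beta}+K\|f-\Theta\|_2\}$;
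\item constructing a $K$-honest set whose diameter is at most $n^{-\beta}$ when $f\in\Sigma$.
\end{itemize}

\begin{corollary}\label{expo}
For all such $K,\Sigma,\Theta$ we have $\beta_C=\min(\beta_E,\beta_T)$.
\end{corollary}

If the model is a neighbourhood of a convex set, the result can be stated with ordinary honesty and ordinary separated alternatives.

\begin{corollary}\label{convex}
Let $\Theta$ be a convex subset of the unit ball, $\Sigma\subset\Theta$, $1/n\le\eta\le1$, $M\ge1$ and $\mathcal P=\Theta^\eta$. Let $N\ge C'n^{1+\varepsilon}$ with $C'=C'(\varepsilon,\delta,\alpha)$ large enough. Suppose that at sample size $N$ some estimator has error at most $M\eta$ with probability at least $1-\alpha'$ for all $f\in\Sigma$. Suppose also that at sample size $n$ every $g\in\Sigma$ is $\delta$-testable against $\{f\in\mathcal P:\|f-g\|_2>M\eta\}$. Then at sample size $2N$ there is a ball such that
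$$\inf_{f\in\mathcal P}\Pr_f\{f\in C_{2N}\}\ge1-\alpha,\qquad\sup_{f\in\Sigma}\Pr_f\{\diam C_{2N}>84M^2\eta\}\le\alpha+\alpha'.$$
\end{corollary}

Both hypotheses are necessary, in the sense of Theorem \ref{main}B and by the same proof.

\subsection{A Test for Composite Hypotheses}

Confidence sets over separated classes, as in \cite{BN13}, require a test of a composite null hypothesis. It is enough to test its points one at a time against a slightly enlarged alternative.

\begin{theorem}\label{comp}
Let $\Sigma$ and $A$ be subsets of the unit ball, $0<\eta\le1$, and $N\ge Cn^{1+\varepsilon}$ with $C=C(\varepsilon,\delta,\alpha)$ large enough. Suppose that at sample size $N$ some estimator has error at most $\eta$ with probability at least $1-\alpha'$ for all $f\in\Sigma$. Suppose also that at sample size $n$ every $g\in\Sigma$ is $\delta$-testable against $A^{3\eta}$. Then at sample size $2N$ there is a test with
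$$\sup_{f\in\Sigma}E_f\Psi\le\alpha+\alpha',\qquad\sup_{f\in A}E_f(1-\Psi)\le\alpha.$$
\end{theorem}

\subsection{The Role of Misspecification}

In the classical examples (\ref{hon}) costs nothing. Suppose that $\Theta$ lies within distance $\eta$ of a $D$-dimensional subspace $V$. Every $f\in A(g)$ then has $\|P_V(f-g)\|_2>\rho(g)-2\eta$. The chi-square test on $V$ thus gives ii) once $\rho$ exceeds a large multiple of $\eta+D^{1/4}n^{-1/2}$, which for Sobolev balls is the usual rate $n^{-r/(2r+1/2)}$. In general, however, alternatives outside $\Theta$ must be taken into account.

\begin{proposition}\label{counter}
For all large $n$ there are $\Theta$ and $\rho$ with the following properties. Some estimator always has error at most $\rho(f)$ on $\Theta$. At sample size $n$ every $g\in\Theta$ can be tested against $\{f\in\Theta:\|f-g\|_2>\rho(g)\}$ with errors $o(1)$. Yet for every set $C_N$ at sample size $N=n^{14/13}$ with $\inf_{f\in\Theta}\Pr_f\{f\in C_N\}\ge1-\alpha$ there is $f\in\Theta$ such that $\rho(f)=2n^{-1/6}$ and
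$$\Pr_f\{\diam C_N\ge1/2\}\ge1-2\alpha-o(1).$$
\end{proposition}

We do not know whether $n^\varepsilon$ can be replaced by a constant. Our constants grow very fast as $\varepsilon\to0$, the procedures are not computationally efficient, and we do not treat density estimation.

\section{Proofs}\label{prf}

The proof of Theorem \ref{sieve} has two stages. In Subsections \ref{tens}--\ref{lists} we show that a testable set can be detected by chi-square tests on finite lists of subspaces, that is, by a multiple test of the type used in \cite{BHL03}. In Subsection \ref{peel} we project out detected subspaces one after another, and show that this can be completed with few subsamples.

From now on $|\cdot|$ denotes the Hilbert norm of vectors and the Hilbert--Schmidt norm of matrices and tensors. For a subspace $F$ and $t\ge0$ we put
$$\varphi(t,F)=t+\sqrt{t\dim F}.$$

\subsection{Some Preliminary Facts}

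Let $X=x+\sigma Z$ and $U(F)=|P_FX|^2-\sigma^2\dim F$. By the Gaussian tail bound and \cite[Lemma 1]{LM00}, with probability at least $1-4e^{-u}$ the error $|U(F)-|P_Fx|^2|$ is at most $2\sigma\sqrt{2u}|P_Fx|+2\sigma^2\varphi(u,F)$. On that event, for $0<\gamma\le1$,
\begin{equation}\label{dev}
\big|U(F)-|P_Fx|^2\big|\le\gamma|P_Fx|^2+4\gamma^{-1}\sigma^2\varphi(u,F).
\end{equation}

Let $\theta$ have a finitely supported law in $\mathbb R^d$, and set $Y_\tau=\sqrt\tau\theta+Z$. The function $v(\tau)=E|E(\theta|Y_\tau)|^2$ is smooth on $(0,\infty)$ and satisfies
\begin{equation}\label{mmse}
v'(\tau)=E|\Cov(\theta|Y_\tau)|^2;
\end{equation}
see \cite{PP09}. We write $I$ for mutual information and $\KL$ for Kullback--Leibler divergence, and use the variational inequality $\int\psi\,d\nu\le\KL(\nu,\pi)+\log\int e^\psi d\pi$.

\begin{lemma}\label{info}
Let $Y=\theta+Z$ have law $Q$, and let $Q_0$ be the law of $Z$. Given $Y$, draw $\theta'$ from the posterior, independently of $\theta$. Then $I(\theta;\theta')+\KL(Q,Q_0)\le E|E(\theta|Y)|^2$.
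\end{lemma}

\begin{proof}
Put $D=\KL(Q,Q_0)$ and $a=E|E(\theta|Y)|^2=E\langle\theta,\theta'\rangle$. By conditional independence,
$$I(\theta;\theta')=2I(\theta;Y)-I((\theta,\theta');Y).$$
We have $I(\theta;Y)=E|\theta|^2/2-D$. The variational inequality, applied to the conditional law of $Y$ given $(\theta,\theta')$ and to $Q_0$, gives
$$I((\theta,\theta');Y)+D\ge E\big[\langle\theta+\theta',Y\rangle-|\theta+\theta'|^2/2\big]=E|\theta|^2-a.$$
Combining these gives $I(\theta;\theta')\le a-D$.
\end{proof}

\subsection{Three Lemmas on Tensors}\label{tens}

Let $S\in(\mathbb R^d)^{\otimes k}$ and $W\subset[k]=\{1,\dots,k\}$. The $W$-flattening of $S$ is the matrix whose rows are indexed by the factors in $W$ and whose columns are indexed by the others. For $r>0$ let $\|S\|_{W,r}$ be the $\ell^2$-norm of its $\lfloor r\rfloor$ largest singular values. Equivalently, it is the maximum of $|QS|$ over projections $Q$ of rank at most $r$ acting on the factors in $W$. This seminorm does not increase under a contraction that acts only on $W$ or only on $W^c$. For matrices we write $\|\cdot\|_{(r)}$. A set \emph{separates} two indices if it contains exactly one of them.

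The three lemmas adapt known ideas. The first is a form of weak monotonicity of quantum entropy; compare the operator inequality in \cite{LKH23}. The second imitates the existence of pendent pairs for symmetric submodular functions \cite{Q98}. The third is an elementary relative of the flattening bounds for Gaussian matrix chaos \cite{HP93} and of the minimum cut formula in \cite{SVW05}.

\begin{lemma}\label{uncross}
Let $|S|\le1$, and let the $X$-flattening of $S$ have rank at most $r_0$. If $X\setminus W$ and $W\setminus X$ are nonempty then, for all $r,s,s'>0$,
$$\|S\|_{W,r}\le\|S\|_{X\setminus W,s}+\|S\|_{W\setminus X,s'}+\sqrt{r_0r/(ss')}.$$
\end{lemma}

\begin{proof}
Let $H_1,H_2,H_3$ be the products of the factors in $X\setminus W$, $X\cap W$ and $W\setminus X$. Let $P$ be a projection on $H_1\otimes H_2$ of rank at most $r_0$ with $PS=S$, and let $Q$ be a projection on $H_2\otimes H_3$ of rank at most $r$. Take orthonormal bases $(u_i)$ and $(v_j)$ of their ranges, and regard these as matrices $U_i:H_2\to H_1$ and $V_j:H_3\to H_2$.

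Let $P_1$ be the spectral projection of $\sum U_iU_i^T$ for eigenvalues above $r_0/s$, and $P_3$ that of $\sum V_j^TV_j$ for eigenvalues above $r/s'$. Comparing traces shows that their ranks are at most $s$ and $s'$. Put $\Pi=(1-P_1)(1-P_3)$. For $x=\sum u_i\otimes c_i$ and $y=\sum a_j\otimes v_j$ in $H_1\otimes H_2\otimes H_3$, the Cauchy--Schwarz inequality gives
$$\langle\Pi x,y\rangle=\sum_{i,j}\langle U_i^T(1-P_1)a_j,\,V_j(1-P_3)c_i\rangle\le\sqrt{r_0/s}\,|y|\,\sqrt{r/s'}\,|x|.$$
So $\|Q\Pi P\|_{op}\le\sqrt{r_0r/(ss')}$, and this remains true after tensoring with the identity on the other factors. Now use $|QS|\le|Q\Pi PS|+|P_1S|+|P_3S|$.
\end{proof}

\begin{lemma}\label{pend}
Let $k\ge2$ and $J\ge1$, and let $\eta:(0,1]\to(0,1]$ be nondecreasing with $\eta(w)\le w$. There is $c=c(k,J,\eta)>0$ with the following property. For every $d$, every $T\in(\mathbb R^d)^{\otimes k}$ with $|T|=1$ and every integer $b\ge1/c$, there are a tensor $S$, indices $p\ne p'$ and $j\in\{0,\dots,J+1\}$ such that\newline
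a) $w=|S|$ satisfies $c\le w\le1$, and $\langle T,S\rangle=w^2$;\newline
b) $\|S\|_{W,b^{j-2k}}\le\eta(w)$ for every $W$ that separates $p$ and $p'$;\newline
c) if $j\le J$, the $\{p\}$-flattening of $S$ has rank at most $b^j$.
\end{lemma}

\begin{proof}
A \emph{chain} consists of sets $[k]=X_0\supsetneq\dots\supsetneq X_L\neq\emptyset$ with $L\ge0$, integers $j_1,\dots,j_L\in\{0,\dots,J\}$, and tensors $S_0=T,S_1,\dots,S_L$. Here $S_i$ is obtained by keeping the $b^{j_i}$ leading terms in a singular value decomposition of the $X_i$-flattening of $S_{i-1}$. The weight of the chain is $|S_L|$. Its type is $(j_1,\dots,j_k)$, where $j_i=J+1$ for $i>L$.

Put $\eta_0=\eta/(2k)$ and start from the chain with $L=0$. If the current chain has weight $w$, and some chain of lexicographically smaller type has weight at least $\eta_0(w)$, pass to that chain. This stops within $(J+2)^k$ steps, so the final weight $w$ is at least some $c_0(k,J,\eta)>0$. Take $c=\eta_0(c_0)^2$ and $S=S_L$, and write $\xi=\eta_0(w)$, so that $b^{-1/2}\le\xi$. Because no further step is possible,
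\begin{equation}\label{min}
\|S_{i-1}\|_{W,b^{j_i-1}}\le\xi\qquad\text{for }1\le i\le L+1\text{ and }\emptyset\ne W\subsetneq X_{i-1}.
\end{equation}
(If $j_i=0$ the left side is zero.)

For $1\le i\le L$, the tensor $S$ arises from $S_i$, and also from $S_{i-1}$, by a contraction acting on $X_i$. In the $X_i$-flattening the row space of $S$ is therefore contained in that of $S_i$. Hence $S\perp S_{i-1}-S_i$, which gives a). It also follows that this flattening of $S$ has rank at most $b^{j_i}$ and, by (\ref{min}), that
\begin{equation}\label{out}
\|S\|_{W,b^{j_i-1}}\le\xi\qquad\text{for }\emptyset\ne W\subset X_{i-1}\setminus X_i.
\end{equation}

If $X_L=\{p\}$ is a singleton, put $l=L$ and choose $p'\in X_{L-1}\setminus\{p\}$. Otherwise put $l=L+1$ and choose distinct $p,p'\in X_L$. Let $j=j_l$. Then c) holds, $l<k$, and $p,p'\in X_{l-1}$. We show by downward induction on $i=l-1,\dots,0$ that
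$$\|S\|_{W,r_i}\le(2(l-i)-1)\xi,\qquad r_i=b^{j+1-2(l-i)},$$
for all $W\subset X_i$ that separate $p$ and $p'$. The case $i=0$ gives b).

For $i=l-1$ this follows from (\ref{min}), since $S$ differs from $S_{l-1}$ at most by a projection on the single factor $p$. Suppose that it holds for some $i\ge1$, and let $W\subset X_{i-1}$ separate $p$ and $p'$. If $W\subset X_i$ there is nothing to prove. Otherwise apply Lemma \ref{uncross} with $X=X_i$, rank bound $b^{j_i}$, $s=r_i$, $s'=b^{j_i-1}$ and $r=r_i/b^2$. The set $X_i\setminus W$ separates $p$ and $p'$, so the first term is covered by the induction hypothesis. The second is at most $\xi$ by (\ref{out}), and the third equals $b^{-1/2}\le\xi$.
\end{proof}

\begin{lemma}\label{slice}
Let $|S|\le1$, and let $\|S\|_{W,r}\le\eta$ for all $W$ that separate $p$ and $p'$. Let $G$ be the matrix obtained by contracting the other $k-2$ factors of $S$ with independent standard Gaussian vectors. Then $E|G|^2\le1$, $E|G|^4\le3^{k}$ and $(E\|G\|_{(r)}^2)^{1/2}\le14\,\eta^{2^{2-k}}$.
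\end{lemma}

\begin{proof}
Each contraction preserves the second moment of the norm, and multiplies its fourth moment by at most $3$. For the last bound we may take $r$ to be a positive integer.

Consider a single contraction of a fixed tensor $U$, with the remaining factors split into $W$ and $W'$. Let $\zeta=\|U\|_{W,r}+\|U\|_{W',r}\le2|U|$. Project out the $r$ leading singular directions on $W$ and on $W'$. The two projections commute. The result $U'$ satisfies $|U-U'|\le\zeta$, and its $W$- and $W'$-flattenings have operator norm at most $\zeta/\sqrt r$.

The contraction of $U'$ is a matrix $\Gamma=\sum g_i\Gamma_i$ with rows indexed by $W$, where the $g_i$ are independent standard normal variables. By Wick's formula and the bound $\tr(\Gamma_i\Gamma_j^T)^2\le|\Gamma_i\Gamma_j^T|^2$,
$$E\tr(\Gamma\Gamma^T)^2\le\tr\Big(\sum\Gamma_i\Gamma_i^T\Big)^2+2\tr\Big(\sum\Gamma_i^T\Gamma_i\Big)^2\le3\zeta^2|U|^2/r.$$
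Moreover $\|\Gamma\|_{(r)}^4\le r\tr(\Gamma\Gamma^T)^2$. The contraction of $U$ therefore has expected squared $(W,r)$-seminorm at most $2\zeta^2+2\sqrt3\zeta|U|$. The same calculation with the two terms of $\zeta$ kept apart replaces $\sqrt3$ by $\sqrt2$, because $\zeta_1^2+2\zeta_2^2\le2(\zeta_1+\zeta_2)^2$. This gives the bound $7\zeta|U|$.

Now let $e_i$ be the largest expected squared seminorm, over separating sets, after $i$ contractions of $S$. By the above and the Cauchy--Schwarz inequality, $e_{i+1}\le14\sqrt{e_i}$. Since $e_0\le\eta^2$, we obtain $e_{k-2}\le196\,\eta^{2^{3-k}}$.
\end{proof}

\subsection{The Hessian of a Convex Function}

The leading eigenspace of a random positive matrix may depend entirely on the noise. For the Hessian of a convex function of low average Hermite degree, a sizeable part of it lies in a fixed subspace. This is reminiscent of the theorem of Benjamini, Kalai and Schramm \cite{BKS99} on monotone functions.

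\begin{lemma}\label{hess}
Let $k_0\in\mathbb N$, $0<\varepsilon<1$ and $R\ge R_0(k_0,\varepsilon)$. Let $\ell$ be a smooth convex function on $\mathbb R^d$ whose derivatives of every positive order are bounded. Put $a=E|\nabla\ell(Z)|^2$ and $M=D^2\ell(Z)$, and assume that
$$a\ge R^{-\varepsilon},\qquad E|M|^2\le k_0a,\qquad\tr M\le R^3.$$
Then there is a nonrandom subspace $F$ such that
$$E|P_F\nabla\ell(Z)|^2+E\tr(P_FM)\ge R^{-\varepsilon}\varphi(a,F).$$
\end{lemma}

\begin{proof}
The constants $c_i>0$ below depend only on $k_0$ and $\varepsilon$. Let $T_k=ED^k\ell(Z)$, a symmetric tensor. The Hermite expansion gives
$$a=\sum_{k\ge1}\frac{|T_k|^2}{(k-1)!},\qquad E|M|^2=\sum_{k\ge1}(k-1)\frac{|T_k|^2}{(k-1)!}.$$
Hence $|T_k|^2\ge a/(4k_0+2)$ for some $k\le2k_0+1$. If $k=1$, the line through $T_1$ will do for large $R$, since $\sqrt a\le R^{\varepsilon/2}a$.

Let $k\ge2$, and choose $c_1=c_1(k_0)\le1$ with $(k-2)^{-(k-2)/2}|T_k|\ge c_1\sqrt a$, where $0^0=1$. Apply Lemma \ref{pend} to $T_k/|T_k|$ with
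$$b=\lceil R^{\varepsilon/(4k)}\rceil,\qquad J=\lceil32k/\varepsilon\rceil,\qquad\eta(w)=\Big(\frac{c_1w^2}{28\sqrt{k_0}}\Big)^{2^{k-2}}.$$
Put $m=b^j$ and $r=m/b^{2k}$, so that $r\ge4^{-k}R^{-\varepsilon/2}m$. Let $G$ be the matrix of Lemma \ref{slice}, with rows indexed by the factor $p$. For $k>2$, realise $Z$ as the sum of the $k-2$ Gaussian vectors that define $G$, divided by $\sqrt{k-2}$. Gaussian integration by parts and the symmetry of $T_k$ give
$$E\langle M,G\rangle=(k-2)^{-(k-2)/2}\langle T_k,S\rangle\ge c_1w^2\sqrt a.$$
Remove the $\lfloor r\rfloor$ leading singular terms from $G$, and call the result $G'$. Then $\|G'\|_{op}\le|G|/\sqrt r$. By Lemma \ref{slice} and the choice of $\eta$,
\begin{equation}\label{corr}
E\langle M,G'\rangle\ge c_1w^2\sqrt a-\sqrt{k_0a}\,(E\|G\|_{(r)}^2)^{1/2}\ge\tfrac12c_1w^2\sqrt a\ge c_2\sqrt a.
\end{equation}
As $M$ is positive semidefinite, the left side is at most $R^3/\sqrt r$. If $j=J+1$ this is at most $2^kR^{-3/4}$, which contradicts $a\ge1/R$ for large $R$. So $j\le J$.

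Let $F$ be the column space of the $\{p\}$-flattening of $S$, so that $\dim F\le m$. By Lemma \ref{pend}a), projecting the factor $p$ of $T_k$ onto $F$ leaves norm at least $w|T_k|$. The Hermite expansion therefore gives $E|P_F\nabla\ell(Z)|^2\ge c_3a$.

The matrix $G'$ has at most $m$ singular pairs $(u_i,v_i)$, and every $u_i$ lies in $F$. Using positivity of $M$ again,
$$\langle M,G'\rangle\le\|G'\|_{op}\sum_i\langle u_i,Mu_i\rangle^{1/2}\langle v_i,Mv_i\rangle^{1/2}\le\frac{|G|}{\sqrt r}\,(\tr P_FM)^{1/2}(\sqrt m\,|M|)^{1/2}.$$
By (\ref{corr}) and H\"older's inequality with exponents $4,2,4$,
$$c_2^2a\le3^{k/2}r^{-1}\sqrt{mk_0a}\;E\tr(P_FM).$$
Thus $E\tr(P_FM)\ge c_4R^{-\varepsilon/2}\sqrt{am}$, and the lemma follows for large $R$.
\end{proof}

\subsection{From a Test to Lists of Subspaces}\label{lists}

In this subsection $A\subset\{x\in L^2:|x|\le R\}$, and $0$ is $\delta$-testable against $A$ at sample size one.

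\begin{proposition}\label{prior}
Let $0<\varepsilon<1$ and $R\ge R_0(\varepsilon,\delta)$. For every finitely supported probability measure $\pi$ on $A$ there are a finite-dimensional subspace $F$ and an integer $t\ge1$ such that
$$\pi\{x:|P_Fx|^2\ge R^{-\varepsilon}\varphi(t,F)\}\ge e^{-t}.$$
\end{proposition}

\begin{proof}
By sufficiency we may work in the span of the support of $\pi$. Pinsker's inequality and Lemma \ref{info} give $v(1)\ge2\delta^2$, while $v\le R^2$ everywhere. As in stochastic localisation \cite{E20}, we select a noise level by averaging. Integrating $\tau v'/v$ against $d\tau/\tau$ shows that, for large $R$, some $\tau\in[1,R^{\varepsilon/3}]$ satisfies $\tau v'(\tau)\le(9/\varepsilon)v(\tau)$.

Let $\theta=\sqrt\tau x$ with $x\sim\pi$, and let $Y$ and $\theta'$ be as in Lemma \ref{info}. Let $a_x$ and $h_x$ be the conditional expectations, given $x$, of $|E(\theta|Y)|^2$ and of $|\Cov(\theta|Y)|^2$. Let $\nu_x$ be the conditional law of $\theta'/\sqrt\tau$ given $x$. Then $\bar a=Ea_x=\tau v(\tau)\ge2\delta^2$. By (\ref{mmse}) we have $Eh_x\le9\bar a/\varepsilon$, and by Lemma \ref{info} we have $E\KL(\nu_x,\pi)\le\bar a$. So we can fix a point $x$ of the support with
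$$3a_x\ge\bar a+\varepsilon h_x/9+\KL(\nu_x,\pi).$$

Let $\ell(z)$ be the logarithm of $dQ/dQ_0$ at $\sqrt\tau x+z$. Its gradient and Hessian are the posterior mean and covariance of $\theta$. Lemma \ref{hess} applies with $k_0=\lceil27/\varepsilon\rceil$ and with $\varepsilon/3$ in place of $\varepsilon$. After division by $\tau$ it gives a subspace $F$ with
\begin{equation}\label{gain}
\int|P_Fy|^2d\nu_x(y)\ge R^{-2\varepsilon/3}\varphi(a_x,F).
\end{equation}

Define $t(y)\ge0$ by $|P_Fy|^2=R^{-\varepsilon}\varphi(t(y),F)$. If the conclusion fails for this $F$, then $\pi\{t(y)\ge s\}\le e^{1-s}$ for all $s\ge0$, and so $\int e^{t(y)/2}d\pi\le e^2$. The variational inequality then gives
$$\int t(y)\,d\nu_x\le2\KL(\nu_x,\pi)+4\le(6+6\delta^{-2})a_x.$$
Since $\varphi(\cdot,F)$ is concave and vanishes at zero, the left side of (\ref{gain}) is at most $(6+6\delta^{-2})R^{-\varepsilon}\varphi(a_x,F)$. This is a contradiction for large $R$.
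\end{proof}

\begin{proposition}\label{lib}
Let $J\ge8$ and $R\ge R_0(J,\delta)$, and let $b$ be an integer with $R^{4/J}\le b\le R^{5/J}$. There are families $\mathcal E_1,\dots,\mathcal E_J$ of finite-dimensional subspaces, with $\#\mathcal E_j\le\exp(b^j)$, such that every $x\in A$ satisfies $|P_Ex|^2\ge R^{-7/J}\varphi(b^j,E)$ for some $j$ and some $E\in\mathcal E_j$.
\end{proposition}

\begin{proof}
1) Let $A$ be finite. Put $s(t,F)^2=R^{-1/J}\varphi(t,F)$, and say that $(t,F)$ covers $x$ if $|P_Fx|\ge s(t,F)$. For integers $t\ge1$ we have $s(t,F)\ge1/R$, and covering forces $t\le R^3$ and $\dim F\le R^6$.

Consider the game with payoff $e^t1\{(t,F)\text{ covers }x\}$, which has finitely many distinct payoff vectors. By Proposition \ref{prior} and the minimax theorem, some finitely supported law $\mu$ on pairs $(t,F)$ has expected payoff at least one for every $x\in A$. Let $\mu_t$ be the part of $\mu$ with first coordinate $t$. Then $A$ is a union of sets $A_t$, $t\le R^3$, such that
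$$\mu_t\{F:|P_Fx|\ge s(t,F)\}\ge p_t:=e^{-t}R^{-3}\qquad\text{for }x\in A_t.$$

2) Fix $t$. The operator $\int P_F\,d\mu_t$ has trace at most $R^6$. Let $V$ be the span of its eigenvectors with eigenvalue above $p_t/(32R^4)$, so that $\dim V\le32R^{10}/p_t$. By Markov's inequality, $|P_F(x-P_Vx)|>1/(4R)$ on a set of $\mu_t$-measure at most $p_t/2$. For $x\in A_t$, a subspace drawn from $\mu$ thus satisfies $|P_FP_Vx|\ge3s(t,F)/4$ with probability at least $p_t/2$.

The set $P_VA_t$ contains a $1/(4R)$-net of at most $(9R^2)^{\dim V}$ points. By independent draws and a union bound, there is a list of at most
$$1+(2/p_t)\dim V\log(9R^2)\le R^{17}e^{2t}$$
subspaces such that every net point satisfies the last inequality for one of them. Every $x\in A_t$ then has a listed $F$ with $|P_FP_Vx|\ge s(t,F)/2$. The subspace $E=P_VF$ has $\dim E\le\dim F$ and $|P_Ex|\ge|P_FP_Vx|$.

Place these subspaces $E$ in $\mathcal E_j$, where $j\ge1$ is minimal with $b^j\ge4t$. Then $j\le J$ and $b^j\le4bt$. For large $R$ we obtain
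$$|P_Ex|^2\ge\frac{R^{-1/J}}{16b}\varphi(b^j,E)\ge R^{-7/J}\varphi(b^j,E),\qquad\#\mathcal E_j\le b^jR^{17}e^{b^j/2}\le e^{b^j}.$$

3) For general $A$, exhaust a countable dense subset by finite sets and apply the above to each. Along a subsequence the lists have constant lengths, their entries have constant dimensions, and chosen orthonormal bases of the entries converge weakly. The limit vectors $e_l$ of an entry satisfy $\sum_l\langle e_l,x\rangle^2\le|x|^2$ for all $x$. Hence $\sum_l\langle e_l,x\rangle^2\le|P_Ex|^2$, where $E$ is their span. Each point of the dense subset is served by the same entry infinitely often, and therefore by the corresponding $E$. There are finitely many entries, so the conclusion extends to $A$ by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{sieve}}\label{peel}

\begin{proof}
Fix an integer $J\ge\max(8,7/\varepsilon)$. Pass to $x=\sqrt nh$, rescale $A$ accordingly, and let $R=\max(R_0,B\sqrt n)$ with $R_0=R_0(\varepsilon,\delta,\alpha)$ large. Put
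$$q=\lceil R^{4/J}\rceil,\quad L=Jq,\quad b=2L,\quad\Lambda=7\log_2R,\quad\kappa_j=\tfrac14R^{-7/J}(16J\Lambda)^{1-j}.$$
Then $R^{4/J}\le b\le R^{5/J}$ and $\kappa_J\ge R^{-8/J}\ge1/R$. Take the families $\mathcal E_j$ of Proposition \ref{lib}, and write $\varphi_j(F)=\varphi(b^j,F)$.

1) \emph{Candidate subspaces.} For each finite-dimensional $V$ we define families $\mathcal F_j(V)$ of subspaces orthogonal to $V$. The family $\mathcal F_0(V)$ contains only the zero subspace. For $j\ge1$ consider all sequences $F_1,\dots,F_L$ with
$$F_i\in\mathcal F_{j-1}(V\oplus F_1\oplus\dots\oplus F_{i-1}),$$
and put $V'=V\oplus F_1\oplus\dots\oplus F_L$. The family $\mathcal F_j(V)$ consists of all the subspaces
$$\bigoplus_{i\in\mathcal I}F_i\quad(\mathcal I\subset[L])\qquad\text{and}\qquad(V'+E)\ominus V'\quad(E\in\mathcal E_j)$$
that arise in this way. It contains the zero subspace and all of $\mathcal F_{j-1}(V)$. By induction $\log\#\mathcal F_j(V)\le3b^j$, because $3Lb^{j-1}+L\log2+b^j\le3b^j$.

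2) \emph{The procedure.} Let $\gamma=\varepsilon/4$ and $\sigma^2=\gamma^2\kappa_J/16$. We use at most $b$ independent copies of $x+\sigma Z$. This is possible, since $b/\sigma^2\le R^{14/J}\le Cn^\varepsilon$.

Start with $V=\{0\}$ and go through the levels $j=J,\dots,1$. At level $j$, take a fresh copy and look for $F\in\mathcal F_j(V)$ with $U(F)\ge2\kappa_j\varphi_j(F)$. If there is one, replace $V$ by $V\oplus F$ and repeat. Leave the level when there is none, or after $q$ additions. Let $V_j$ be the subspace on leaving level $j$, and let $\hat V=V_1$. From one further copy compute $\hat\lambda^2=U(\hat V)_+/(1-2\gamma)$.

Apply (\ref{dev}) with $u=4b^j$, conditionally on the past. With probability at least $1-4be^{-b}\ge1-\alpha$, every candidate at every step satisfies
\begin{equation}\label{good}
\big|U(F)-|P_Fx|^2\big|\le\gamma\big(|P_Fx|^2+\kappa_J\varphi_j(F)\big),
\end{equation}
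and so does the final statistic, with $F=\hat V$ and $j=1$. We work on this event. As $\gamma\le1/4$,
\begin{align}
|P_Fx|^2&\ge\kappa_j\varphi_j(F)&&\text{if $F$ is added at level $j$},\label{acc}\\
|P_Fx|^2&<4\kappa_j\varphi_j(F)&&\text{for all $F\in\mathcal F_j(V_j)$, if level $j$ has fewer than $q$ additions}.\label{rej}
\end{align}

3) \emph{Every level has fewer than $q$ additions.} Level $J$ has none, because $\kappa_Jb^J>R^2$. Suppose that the claim holds for level $j+1$, and that $F_1,\dots,F_q$ are added at level $j$. Put $m_i=\max(b^j,\dim F_i)$. By (\ref{acc}) we have $|P_{F_i}x|^2\ge\kappa_j\sqrt{b^jm_i}$, and so $m_i\le R^6$. Hence there are $m\ge b^j$ and a set $\mathcal I$ of at least $q/\Lambda$ indices with $m\le m_i\le2m$.

The subspace $F=\bigoplus_{\mathcal I}F_i$ belongs to $\mathcal F_{j+1}(V_{j+1})$. Its dimension is at most $bm$, so that $\varphi_{j+1}(F)\le2b\sqrt{b^jm}$. By orthogonality,
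$$|P_Fx|^2\ge\frac q\Lambda\kappa_j\sqrt{b^jm}\ge\frac{\kappa_j}{4J\Lambda}\varphi_{j+1}(F)=4\kappa_{j+1}\varphi_{j+1}(F).$$
This contradicts (\ref{rej}).

4) \emph{The residual.} Suppose that $y=x-P_{\hat V}x$ lies in $A$. Then $|P_Ey|^2\ge4\kappa_1\varphi_j(E)$ for some $j$ and some $E\in\mathcal E_j$. The subspace $\hat V$ was obtained from $V_j$ by at most $L$ additions at lower levels, so $F=(\hat V+E)\ominus\hat V$ belongs to $\mathcal F_j(V_j)$. But $\dim F\le\dim E$ and
$$|P_Fx|=|P_{\hat V+E}\,y|\ge|P_Ey|,$$
which again contradicts (\ref{rej}).

5) \emph{The norm.} If $\hat V=\{0\}$ then $\hat\lambda=0$. Otherwise, summing (\ref{acc}) over all additions gives $|P_{\hat V}x|^2\ge\kappa_J\varphi_1(\hat V)$. By (\ref{good}),
$$1\le\frac{\hat\lambda^2}{|P_{\hat V}x|^2}\le\frac{1+2\gamma}{1-2\gamma}\le(1+\varepsilon)^2.$$
Dividing $\hat\lambda$ by $\sqrt n$ returns us to the original scale.
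\end{proof}

\subsection{Proof of Theorems \ref{main}, \ref{loss} and \ref{comp}}

\begin{proof}[Proof of Theorem \ref{loss}]
For $g\in\Theta$ we have $\|f-g\|_2\le\|f-\Theta\|_2+2$. As $K\ge2$, it follows that
\begin{equation}\label{far}
\|f-g\|_2\le K\|f-\Theta\|_2\qquad\text{whenever }\|f-g\|_2\ge4.
\end{equation}
In particular $A(g)-g$ lies in the ball of radius $4$.

Take a sequence $g_i\in\Theta$ such that the pairs $(g_i,\rho(g_i))$ are dense in the graph of $\rho$. Let $\hat g$ be the first $g_i$ at which $\|\tilde f-g_i\|_2+\rho(g_i)$ is at most twice its infimum, which is positive. Denote by $\Delta$ the bracket in the statement of the theorem. Then
$$\|\tilde f-\hat g\|_2+\rho(\hat g)\le2\Delta,\qquad\|f-\hat g\|_2\le3\Delta.$$
Conditionally on $\hat g$, subtract $\hat g$ from the independent observation and apply Theorem \ref{sieve}, with $B=4$, to the signal $h=f-\hat g$ and the set $A(\hat g)-\hat g$. Put
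$$\hat\rho=\|\tilde f-\hat g\|_2+\rho(\hat g)+(K+1)\min(\hat\lambda,4).$$
If $\|h\|_2>4$, the lower bound for $\hat\rho$ follows from (\ref{far}). Otherwise the event in Theorem \ref{sieve} has probability at least $1-\alpha$. On it we have $f-P_{\hat V}h\notin A(\hat g)$, and hence
$$\|h\|_2-\|P_{\hat V}h\|_2\le\rho(\hat g)+K\big(\|f-\Theta\|_2+\|P_{\hat V}h\|_2\big),$$
which gives the lower bound. In both cases $\min(\hat\lambda,4)\le2\|h\|_2$, so $\hat\rho\le(6K+8)\Delta\le10K\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A) Compute $\tilde f$ from one half of the data and $\hat\rho$ from the other, and take the closed ball with this centre and radius. For $f\in\Theta$ we have $\Delta\le2\rho(f)$ with probability at least $1-\alpha'$, so Theorem \ref{loss} gives the claim.

B) Estimate $f$ by any point of $C_n$. Accept $g$ if $g\in C_n$ and $\diam C_n\le\rho(g)$. The estimator fails, and the test makes a type-one error, with probability at most $\alpha+\alpha'$ each. If $f\in A(g)$, acceptance is incompatible with the event in (\ref{hon}), so the type-two error is at most $\alpha$.
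\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
We may assume that $\varepsilon\le1/5$. From one half of the data compute the estimator $\tilde f$, and choose $\hat g$ in a countable dense subset of $\Sigma$ with $\|\tilde f-\hat g\|_2\le\|\tilde f-\Sigma\|_2+\eta/2$. On the other half apply Theorem \ref{sieve}, with $B=5$, to $h=f-\hat g$ and the set $A^{3\eta}-\hat g$. Reject if $\hat\lambda>3\eta$.

On the event of that theorem, $f\in A$ implies $f-P_{\hat V}h\notin A^{3\eta}$, and so $\hat\lambda\ge\|P_{\hat V}h\|_2>3\eta$. If instead $f\in\Sigma$ and $\|\tilde f-f\|_2\le\eta$, then $\|h\|_2\le5\eta/2$ and $\hat\lambda\le3\eta$.
\end{proof}

\subsection{Proof of Corollaries \ref{expo} and \ref{convex}}

In both proofs we put $\rho=4$ on $\Theta\setminus\Sigma$ and project the estimator onto the unit ball. By (\ref{far}), conditions i) and ii) then need only be checked on $\Sigma$.

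\begin{proof}[Proof of Corollary \ref{expo}]
The proof of Theorem \ref{main}B, applied at the points of $\Sigma$, gives $\beta_C\le\min(\beta_E,\beta_T)$. Conversely, let $0<\beta<\min(\beta_E,\beta_T)$. Apply Part A with $\rho=n^{-\beta}$ on $\Sigma$, with $N=n^{1+2\varepsilon}$, and with $\alpha\to0$ so slowly that $C(\varepsilon,1/2,\alpha)\le n^\varepsilon$ for large $n$. This gives $\beta_C\ge\beta/(1+2\varepsilon)$ for every $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
Take $K=2M$, and $\rho=M\eta$ on $\Sigma$. Let $g\in\Sigma$ and $f\in A(g)$. For some $0\le i\le\log_2(4n)$ the function $f_i=g+2^{-i}(f-g)$ satisfies $M\eta<\|f_i-g\|_2\le2M\eta$. By convexity,
$$\|f_i-\Theta\|_2\le2^{-i}\|f-\Theta\|_2\le\|f_i-g\|_2/K\le\eta,$$
so $f_i\in\mathcal P$. For each $i$, an observation of $f_i$ can be simulated from one of $f$ by rescaling and adding noise. Run the given test $O(\delta^{-2}\log(2n))$ times for each $i$, and reject if some rejection frequency exceeds the size of the test by $\delta/2$. By Hoeffding's inequality, ii) holds with $\delta=1/2$ at a sample size $O(n\log^2(2n))$. Now apply Theorem \ref{main}A with $\varepsilon/2$, and increase the radius of the ball by $K\eta$.
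\end{proof}

\subsection{Proof of Proposition \ref{counter}}

\begin{proof}
Let $(e_i)$ be an orthonormal basis and $a=n^{-2/3}$. Take $\Theta=\Theta_0\cup\Theta_1$, where
$$\Theta_0=\Big\{\sum_{i\le n}h_ie_i:h_i=\pm a\Big\},\qquad\Theta_1=\Big\{\sum_{i\le n}h_ie_i+\tfrac12e_l:h_i\in\{0,\pm\sqrt2a\},\ l>n\Big\}.$$
Set $\rho=2n^{-1/6}$ on $\Theta_0$ and $\rho=2$ on $\Theta_1$. The zero estimator has error at most $\rho$. For $g\in\Theta_1$ there are no alternatives. For $g\in\Theta_0$ the alternatives lie in $\Theta_1$, and on the first $n$ coordinates their squared distance from $g$ is at least $(\sqrt2-1)^2n^{-1/3}$. This is of larger order than $n^{-1/2}$, so the chi-square test on these coordinates is consistent.

Put the uniform prior on $\Theta_0$. On $\Theta_1$ let the $h_i$ be independent and symmetric with $\Pr\{h_i=0\}=1/2$, and let $l$ be independent of them and uniform on $D$ values. The two laws of $h_i$ share their first three moments. With $s=a\sqrt N\to0$, a Hermite expansion therefore bounds the $\chi^2$-divergence in each of the first $n$ coordinates by $O(s^8)$, and $ns^8=n^{-1/39}\to0$. The remaining coordinates have divergence $(e^{N/4}-1)/D$, which is $o(1)$ if $D$ is chosen large enough.

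The two mixtures thus have total variation distance $o(1)$. Under the first of them, an honest $C_N$ consequently meets both $\Theta_0$ and $\Theta_1$ with probability at least $1-2\alpha-o(1)$. These sets are at distance at least $1/2$, which proves the claim.
\end{proof}

\end{document}
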